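# Global Optimality of Alternating Rank-1 Approximation and Application to 2×2×2 Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating methods for rank-1 tensor approximation are in general only known to reach stationary points. In an experiment of da Silva, Comon and de Almeida, however, their coupled-eigenvalue (CE) algorithm, initialized by sequential rank-1 approximation and projection (SeROAP), found the global optimum on all sampled $2\times2\times2$ tensors. We explain why. First, we show that if the multilinear form of a tensor has no complex zero on a product of closed cones of half-angle $\pi/4$, then alternating methods started in these cones converge linearly to the unique best approximation. For any smaller angle the problem is NP-hard. Second, we prove that SeROAP leads to the global optimum for every sum of two rank-1 tensors of different norms, whatever the order and the angles between factors. Third, we prove that CE initialized by SeROAP is optimal for almost every real or complex $2\times2\times2$ tensor, and that it fails on an open set in every larger three-way format.

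## I. Introduction

The best rank-1 approximation of a tensor is the elementary step of deflation algorithms [1], and it defines the geometric measure of entanglement of a quantum state [2]. Computing it is NP-hard [3]. In practice, one computes a first guess by a finite method, such as the truncated higher-order singular value decomposition (THOSVD) [4] or SeROAP [1]. The guess is then refined by alternating least squares (ALS), or by updating two factors at a time, as in the CE algorithm [1] and the alternating SVD [5].

ALS converges to a stationary point [6], [7], generically at a linear rate [8], but this point need not be optimal. Global guarantees require structure. For orthogonally decomposable tensors, regions of attraction are described in [9], where the angle $\pi/4$ appears for two orthogonal terms. For nonnegative tensors of order $N$, the Perron–Frobenius theorem of [10] concerns $\ell^p$ norms with $p\ge N$, which excludes least squares when $N\ge3$. The refinement in [11] needs sufficiently small contraction ratios between modes. Even for $2\times2\times2$ complex tensors, the algebraic approach leads to an equation of very high degree [2].

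Section VI-B of [1] contains a curious observation. Over 200 random real tensors, CE initialized by SeROAP has a mean squared gap to the optimum of about $10^{-18}$ in format $2\times2\times2$, and about $10^{-4}$ in format $3\times3\times3$. Yet nonoptimal local solutions exist in both formats. We ask: *in which formats, and for what reason, does this procedure find the global optimum?* To our knowledge, the question has not been studied.

Our answer has three parts. First, we give a criterion for global optimality, valid for all orders and dimensions. If the multilinear form has no zero on cones of half-angle $\arctan\rho$, with $\rho>1$, then each sweep reduces a suitable distance to the optimum by the factor $\rho^{-2}$ (Proposition IV.3). The threshold $\rho=1$ separates efficient approximation from NP-hardness (Corollary IV.5 and Proposition IV.6).

Second, we treat sums of two rank-1 tensors, with no orthogonality or incoherence assumption. If their norms have ratio $\tau<1$, alternating methods started from THOSVD or SeROAP converge to the optimum at rate $\tau$ (Proposition V.1). Real tensors with two complex conjugate terms need a different argument (Proposition V.3).

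Third, we show that $2\times2\times2$ is the only three-way format in which CE initialized by SeROAP is almost surely optimal (Corollary VI.1 and Proposition VI.2).

Several ingredients come from elsewhere. When all dimensions equal 2, our zero-free tensors are, up to unitary changes of basis, the Lee–Yang tensors of [12], [13]. For linear operators of this kind, a simple dominant eigenvalue and the spectral ratio $\rho^{-2}$ are known [13]–[15]. Contraction of complex cones by linear maps is due to Rugh [16], and the holomorphic contraction argument is that of Earle and Hamilton [17]. What we add is the application to the multilinear problem, with no loss in the order, and the proof that the fixed point is the global optimum.

Sections II and III fix the notation and the algorithms. Section IV studies zero-free tensors, Section V sums of two terms, and Section VI three-way formats.

## II. Notation

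The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Tensors are calligraphic, with order $N$ and dimensions $I_n\ge2$. The mode-$n$ unfolding of $\mathcal T$ is $T_{(n)}$, and $e_i$ are canonical basis vectors. Scalar products are linear in their first argument, and norms are Euclidean. For nonzero vectors $x=(x_1,\dots,x_N)$, put

$$f(x)=\langle\mathcal T,x_1\otimes\cdots\otimes x_N\rangle,\qquad h(x)=\frac{|f(x)|}{\prod_n\|x_n\|},\qquad \sigma(\mathcal T)=\max h .$$

The projection of $\mathcal T$ on $x_1\otimes\cdots\otimes x_N$ has squared error $\|\mathcal T\|^2-h(x)^2$. Best rank-1 approximations therefore correspond to maximizers of $h$. Uniqueness and convergence of vectors are understood up to nonzero scalars. *Contracting* $\mathcal T$ with some of the $x_n$ means fixing these arguments of $f$, which gives a tensor of lower order.

## III. Description of Algorithms

### A. Alternating methods

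The *update* of a block $S\subseteq\{1,\dots,N\}$ replaces $(x_n)_{n\in S}$ by a maximizer of $h$, the other vectors being fixed. An *alternating method* repeats a fixed list of updates whose blocks cover all modes. One pass through the list is a *sweep*.

ALS uses the blocks $\{1\},\dots,\{N\}$. Its $n$th update sets $x_n=g_n$, where $g_n$ is the contraction of $\mathcal T$ with all the other vectors. CE [1, Alg. 6] is defined for $N=3$. It eliminates $x_3$ and optimizes $x_2$ and $x_1$ in turn, so its blocks are $\{2,3\}$ and $\{1,3\}$.

### B. Finite methods

THOSVD takes for $x_n$ the dominant left singular vector of $T_{(n)}$.

The directions computed by SeROAP [1, Alg. 4] are obtained in two passes. In the forward pass, for $n=1,\dots,N$, the tensor is contracted with $x_1,\dots,x_{n-1}$, and $x_n$ is the dominant left singular vector of the first unfolding of the result. The backward pass updates the blocks $\{N-2\},\dots,\{1\}$. This agrees with the description in [1], because a dominant right singular vector is, up to scale and conjugation, the contraction with the left one.

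## IV. Zero-Free Tensors

In this section, vectors are complex even if $\mathcal T$ is real. Fix unit vectors $p_1,\dots,p_N$, called *axes*. Let $K_n(\rho)$ be the cone of nonzero multiples of the vectors

$$p_n+z_n,\qquad z_n\perp p_n,\quad \|z_n\|<\rho .$$

Define $C_n$ likewise with $\|z_n\|\le1$. It consists of the vectors making an angle at most $\pi/4$ with $p_n$.

We call $\mathcal T$ *$\rho$-zero-free* if, for some axes, $f$ does not vanish on $\prod_nK_n(\rho)$. We call it *zero-free* if this holds for some $\rho>1$. By compactness, this is the same as $f\ne0$ on $\prod_nC_n$. Contracting a $\rho$-zero-free tensor with vectors of the cones $K_n(\rho)$ gives a $\rho$-zero-free tensor.

For example, take the entries $\exp(\sum_{m<n}J_{mn}s_ms_n+\sum_n\beta_ns_n)$, indexed by $s\in\{\pm1\}^N$, with $J_{mn}\ge0$ and $\beta_n\ge\beta>0$. The Lee–Yang theorem [12] says that this tensor is $e^{2\beta}$-zero-free, however large the couplings are.

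### A. Location of the optimum

**Lemma IV.1.** *Let $\mathcal T$ be $\rho$-zero-free, and let $x_m=p_m+z_m\in K_m(\rho)$ for $m\neq n$. Then $g_n$ is a nonzero multiple of $p_n+\Phi_n(z)$, where $\Phi_n(z)\perp p_n$ is antiholomorphic in $(z_m)_{m\ne n}$ and $\|\Phi_n(z)\|\le1/\rho$.*

*Proof.* Write $g_n=\lambda p_n+w$ with $w\perp p_n$. Then $f(x)=\lambda+\langle w,z_n\rangle$ is nonzero for all $\|z_n\|<\rho$. Hence $\lambda\ne0$ and $\rho\|w\|\le|\lambda|$. Both $\lambda$ and $w$ are polynomials in the $\bar z_m$, and we take $\Phi_n=w/\lambda$. ∎

The hypothesis only concerns the cones. The next lemma shows that it also controls $h$ outside them.

**Lemma IV.2.** *If $\mathcal T$ is zero-free, every maximizer of $h$ lies in $\prod_nC_n$.*

*Proof.* Suppose that $S=\{n:x_n\notin C_n\}$ is nonempty. After scaling, there are unit vectors $q_n\perp p_n$ such that

$$x_n=p_n+t_nq_n,\ \ t_n\in[0,1]\quad(n\notin S),\qquad x_n=t_np_n+q_n,\ \ t_n\in[0,1)\quad(n\in S).$$

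For $\zeta$ in the closed unit polydisc, let $P(\zeta)$ be the value of $f$ at the vectors $p_n+\zeta_nq_n$. Let $Q(\zeta)$ be its value when, for $n\in S$, these vectors are replaced by $\bar\zeta_np_n+q_n$. Since $P$ has no zero, $R=|Q/P|$ is continuous.

If all $|\zeta_n|=1$, then $R=1$, because $\bar\zeta_np_n+q_n=\bar\zeta_n(p_n+\zeta_nq_n)$. When all variables but $\zeta_n$ are fixed, each of $P$ and $Q$ is affine in $\zeta_n$ or in $\bar\zeta_n$. Conjugation does not change a modulus, so $R$ is then the modulus of a holomorphic function of $\zeta_n$. The maximum principle, applied to one variable at a time, gives $R\le1$ on the polydisc.

Assume $R(t)=1$ and fix $k\in S$. At a point where $R=1$, the function $R$ is constant in any one variable that lies in the open disc. We can thus move the $\zeta_n$, $n\in S\setminus\{k\}$, to $1$ one after the other, and then move $\zeta_k$ to $0$, while keeping $R=1$. At the final point, $P$ and $Q$ have the same arguments in all modes $n\ne k$, and these lie in $C_n$. Lemma IV.1 gives

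$$R=\frac{|\langle g_k,q_k\rangle|}{|\langle g_k,p_k\rangle|}\le\frac1\rho<1,$$

a contradiction. Hence $|Q(t)|<|P(t)|$. The vectors $p_n+t_nq_n$ have the same norms as the $x_n$, so they give a strictly larger value of $h$. ∎

### B. Convergence

The Kobayashi distance of the complex unit ball is induced by the metric

$$\|v\|_z^2=\frac{\|v\|^2}{1-\|z\|^2}+\frac{|\langle v,z\rangle|^2}{(1-\|z\|^2)^2}.$$

Let $d$ be this distance, carried to the ball of radius $\rho$ by scaling. We use three facts.

- (a) $d(0,z)=\operatorname{artanh}(\|z\|/\rho)$ and $\|z-z'\|\le\rho\,d(z,z')$.
- (b) $d(\kappa z,\kappa z')\le\kappa\,d(z,z')$ for $0\le\kappa\le1$.
- (c) A holomorphic or antiholomorphic map $\Phi$ from a product of balls to a ball satisfies $d(\Phi(z),\Phi(z'))\le D(z,z')$, where $D(z,z')=\max_md(z_m,z_m')$.

The first two follow from the formula, and the third is the Schwarz–Pick lemma [18]. The rate below does not depend on $N$ because $D$ is a maximum rather than a sum.

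**Proposition IV.3.** *Let $\mathcal T$ be $\rho$-zero-free with $\rho>1$. Then $h$ has a unique maximizer $(p_n+z_n^\star)_n$. For any alternating method started in $\prod_nK_n(\rho)$, all updates are unique and stay in these cones, and after $l$ sweeps*

$$D(z^{(l)},z^\star)\le\rho^{-2l}D(z^{(0)},z^\star).$$

*In particular, if the start lies in $\prod_nC_n$, then*

$$\|z_n^{(l)}-z_n^\star\|\le\rho^{1-2l}\log\frac{\rho+1}{\rho-1}.\tag{1}$$

*If $\mathcal T$ is real, the maximizer is real. If the start is real too, the real and complex methods coincide.*

*Proof.* Let $\kappa=\rho^{-2}$. For $\kappa<\kappa'<1$, the map $\Phi_n/\kappa'$ takes values in the open ball of radius $\rho$. Applying (c) and (b), and letting $\kappa'\to\kappa$, we obtain

$$d(\Phi_n(z),\Phi_n(z'))\le\kappa\,D(z,z').\tag{2}$$

A maximizer exists by compactness and lies in $\prod_nC_n$ by Lemma IV.2. It is optimal in each mode, so $z_n^\star=\Phi_n(z^\star)$ for all $n$. By (2), this system has at most one solution.

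Now update a block $S$. The contraction with the vectors outside $S$ is $\rho$-zero-free. By what precedes, the new vectors are unique, lie in the $C_n$, and satisfy $z_n^+=\Phi_n(z^+)$ for $n\in S$. Let $D_1$ and $D_2$ be the maxima of $d(z_n^+,z_n^\star)$ over $S$ and over its complement. Then (2) gives $D_1\le\kappa\max(D_1,D_2)$, hence $D_1\le\kappa D_2$.

During a sweep that begins at distance $D_0$ from $z^\star$, every mode therefore stays within $D_0$, and every mode already updated is within $\kappa D_0$. This proves the rate. Inequality (1) follows from (a), since $D(z^{(0)},z^\star)\le2\operatorname{artanh}(1/\rho)$.

Finally, if $\mathcal T$ is real, conjugation preserves $h$, so the unique maximizer is real. The same argument applies to each real contraction. ∎

### C. Initialization

When all dimensions equal 2, the finite methods find the cones without knowing the axes. We use the contraction principle of Asano and Ruelle [19], [20]: *if two multi-affine polynomials $\sum_Ja_J\zeta^J$ and $\sum_Jb_J\zeta^J$ have no zero in the closed unit polydisc, then $\sum_Ja_J\bar b_J\ne0$.*

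We recall its proof. If $A+B\zeta+C\xi+E\zeta\xi$ has no zero in the closed bidisc, setting $\xi=\zeta$ shows that $|E|<|A|$. Thus $A+E\zeta$ has no zero in the closed disc. Apply this to each pair $(\zeta_m,\xi_m)$ in $(\sum a_J\zeta^J)(\sum\bar b_J\xi^J)$, and evaluate the result at $(1,\dots,1)$.

**Proposition IV.4.** *Let $\mathcal T$ be zero-free of format $2\times\cdots\times2$. The outputs of THOSVD and SeROAP are unique and lie in $\prod_nC_n$. Every alternating method started from either one converges to the best rank-1 approximation.*

*Proof.* Use orthonormal bases whose first vectors are the axes. Let $x,y\in C_n$. The contractions of $\mathcal T$ with $x$ and with $y$ in mode $n$ are zero-free, so their entries are the coefficients of two polynomials as above. Hence $x^HGy\ne0$, where $G=T_{(n)}T_{(n)}^H$.

Thus $G$ is a zero-free tensor of order two. By Proposition IV.3 and Lemma IV.2, its dominant eigenvector is unique and lies in $C_n$. This settles THOSVD.

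The same fact applies to each step of the forward pass of SeROAP, since contraction with a vector of $C_n$ preserves the hypothesis. The backward pass stays in the $C_n$ by Lemma IV.1. Proposition IV.3 concludes. ∎

### D. The angle π/4 is sharp

The limiting case $\rho=1$ still admits an efficient approximation scheme.

**Corollary IV.5.** *Let $\mathcal T$ be $1$-zero-free, with given axes in $\mathbb K^{I_n}$, and let $0<\varepsilon<1$. Then $O\big((N/\varepsilon)\log(N/\varepsilon)\big)$ ALS sweeps on a rescaled tensor yield vectors with $h\ge(1-\varepsilon)\sigma(\mathcal T)$.*

*Proof.* Let $1/\rho=1-\varepsilon/(2N)$. Let $L_n$ fix $p_n$ and multiply $p_n^\perp$ by $1/\rho$. The form $f'(x)=f(L_1x_1,\dots,L_Nx_N)$ defines a $\rho$-zero-free tensor $\mathcal T'$. Since $\|L_n\|\le1$ and $\|L_n^{-1}\|\le\rho$ in operator norm,

$$h(Lx)\ge h'(x),\qquad\sigma(\mathcal T')\ge\rho^{-N}\sigma(\mathcal T)\ge(1-\varepsilon/2)\sigma(\mathcal T).$$

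Run ALS on $\mathcal T'$ from the axes. The map $z\mapsto(p_n+z)/\|p_n+z\|$ is 1-Lipschitz, so $h'(x)\ge(1-\sum_n\|z_n-z_n^\star\|)\sigma(\mathcal T')$. By (1), the sum is at most $\varepsilon/2$ after the stated number of sweeps. ∎

**Proposition IV.6.** *Fix $0<\rho<1$. Over $\mathbb R$ or $\mathbb C$, it is NP-hard to compute $\sigma(\mathcal T)$ to inverse-polynomial relative accuracy for rational three-way tensors that are $\rho$-zero-free with given axes.*

*Proof.* We start from the standard reduction from the clique problem (see [3]). Given a graph with clique number $\omega$, let

$$\mathcal M=\sum_{\text{edges }\{i,j\}}(e_i\otimes e_j+e_j\otimes e_i)\otimes e_{\{i,j\}}.$$

Its slices are nonnegative and symmetric, so $h$ has a nonnegative maximizer with $x_1=x_2$. The Motzkin–Straus theorem [21] then gives

$$\sigma(\mathcal M)^2=\max_{\|v\|=1}4\sum_{\text{edges}}v_i^2v_j^2=2(1-1/\omega).$$

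Fix a rational $t$ with $\rho^3\sqrt2<t<\sqrt2$. Adding a constant number of universal vertices to the graph ensures $\sigma(\mathcal M)>t$. Add an index $0$ to each mode and put $\mathcal T=t\,e_0\otimes e_0\otimes e_0+\mathcal M$.

With axes $e_0$ and $\|z_n\|<\rho$, we have $|f|\ge t-\rho^3\sqrt2>0$. By the Cauchy–Schwarz inequality, $\sigma(\mathcal T)=\max(t,\sigma(\mathcal M))=\sigma(\mathcal M)$. An inverse-polynomial approximation of this number determines $\omega$. ∎

## V. Sums of Two Rank-1 Tensors

### A. Terms of different norms

Such a sum is always zero-free. The axes must be chosen according to both terms.

**Proposition V.1.** *Let $\mathcal T=\mathcal X+\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ have rank 1 over $\mathbb K$ and $\tau=\|\mathcal Y\|/\|\mathcal X\|<1$. The best rank-1 approximation of $\mathcal T$ is unique. Every alternating method started from THOSVD or SeROAP is within $O(\tau^l)$ of it after $l$ sweeps.*

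*Proof.* Up to scale, $\mathcal T=\bigotimes_na_n+\mu\bigotimes_nb_n$ with unit vectors, $c_n=\langle a_n,b_n\rangle\in[0,1]$ and $|\mu|=\tau$. All maximizers and computed vectors lie in the spaces $\operatorname{span}(a_n,b_n)$, so we may assume $I_n=2$.

If $c_n<1$, the Hermitian matrix $a_na_n^H-b_nb_n^H$ is nonzero and traceless. Take for $p_n$ the eigenvector of its positive eigenvalue. Since the two eigenvalues are opposite,

$$C_n=\{x\ne0:|\langle b_n,x\rangle|\le|\langle a_n,x\rangle|\}.$$

If $c_n=1$, take $p_n=a_n=b_n$. In both cases $|\langle b_n,x\rangle|\le|\langle a_n,x\rangle|\ne0$ on $C_n$. Hence

$$|f(x)|\ge(1-\tau)\prod_n|\langle a_n,x_n\rangle|>0\quad\text{on }\prod_nC_n,$$

and Proposition IV.4 applies.

For the rate, we ignore the modes with $c_n=1$, where $x_n=a_n$ throughout. In the others, $C_n$ consists of the multiples of $a_n+t_nb_n$ with $|t_n|\le1$. The update of mode $n$ reads

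$$t_n\leftarrow\mu\prod_{m\ne n}\frac{c_m+\bar t_m}{1+c_m\bar t_m}.\tag{3}$$

This map is antiholomorphic and has modulus at most $\tau$ on the closed unit polydisc. After one sweep, all $|t_n|\le\tau$. The proof of Proposition IV.3 now applies with the distance of the unit disc and $\kappa=\tau$. ∎

### B. Conjugate terms

A real tensor may also be of the form $\mathcal X+\bar{\mathcal X}$, with $\mathcal X$ of complex rank 1. The two terms have equal norms, so the preceding proof fails. For the real problem, a simplex takes the place of the cones.

**Lemma V.2.** *Let $N\ge1$, $0<c_n<1$ and $0\le\varphi<\pi/2$. On $(\mathbb R/\pi\mathbb Z)^N$, define*

$$F(\theta)=\frac{\cos^2(\varphi-\sum_n\theta_n)}{\prod_n(1-c_n\cos2\theta_n)},\qquad\Delta=\Big\{\theta:\theta_n\ge0,\ \sum_n\theta_n\le\varphi\Big\}.$$

*Then $F$ has a unique global maximizer. It lies in $\Delta$ and is the only critical point of $F$ in $\Delta$.*

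*Proof.* We first locate the maximizers. Choose representatives $|\theta_n|\le\pi/2$, and put $u=\sum\theta_n$ and $v=\sum|\theta_n|$. If $v>\varphi$, replacing $\theta_n$ by $\varphi|\theta_n|/v$ makes the numerator $1$ and strictly decreases the denominator. If $v\le\varphi$ and some $\theta_n<0$, replacing all $\theta_n$ by $|\theta_n|$ keeps the denominator and increases the numerator by

$$\sin(2\varphi-u-v)\sin(v-u)>0.$$

So every maximizer is a critical point in $\Delta$.

It remains to show that there is at most one such point, and we may assume $\varphi>0$. Put $\eta=\varphi-\sum\theta_n$, $\psi_n=2\theta_n+\eta$, $s=\sin\eta$ and $k_n=1/c_n$. Number the modes so that $k_1=\max k_n$. The critical point equations are

$$\sin\psi_n=k_ns,\qquad n=1,\dots,N.$$

If $\eta=0$, they force $\theta=0$ and $\varphi=0$. Hence $0<s\le1/k_1$. On $\Delta$ we also have

$$\sum_n\psi_n-(N-2)\eta=2\varphi,\qquad\psi_m+\psi_n\le2\varphi<\pi\quad(m\ne n).$$

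If $\psi_n>\pi/2$, it follows that every other $\psi_m$ is acute and $k_m<k_n$, so $n=1$. Define

$$H(s)=\sum_{n\ge2}\arcsin(k_ns)-(N-2)\arcsin s .$$

There are two cases, and in each of them $s$ determines $\theta$.

*Case A: all $\psi_n\le\pi/2$.* Then $H(s)+\arcsin(k_1s)=2\varphi$. The left side equals $2\arcsin s+\sum_n(\arcsin(k_ns)-\arcsin s)$, which is strictly increasing. There is at most one solution.

*Case B: $\psi_1>\pi/2$.* Then $k_n<k_1$ for $n\ge2$, $s<1/k_1$, and $s$ is a zero of

$$W(s)=\pi-2\varphi+H(s)-\arcsin(k_1s).$$

Write $\arcsin s=\sum_{j\text{ odd}}\alpha_js^j$, where $\alpha_j>0$. Then

$$W(s)=\pi-2\varphi+\sum_{j\text{ odd}}\alpha_j(k_1^j-1)(r_j-1)s^j,\qquad r_j=\sum_{n\ge2}\frac{k_n^j-1}{k_1^j-1}.$$

For $0<\lambda<1$, concavity shows that $(y^\lambda-1)/(y-1)$ decreases to $0$ on $y>1$. Hence $r_j$ is nonincreasing and tends to $0$. Let $m$ be the first odd index with $r_m<1$. The coefficients of $W$ are nonnegative below degree $m$ and nonpositive from degree $m$ on, and the constant term is positive. Thus $W(s)/s^m$ is strictly decreasing on $(0,1/k_1]$, and there is at most one solution.

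Moreover, if Case B has a solution, then $W(1/k_1)<0$. This means $H(1/k_1)+\pi/2<2\varphi$, so Case A has none. ∎

**Proposition V.3.** *Let $\mathbb K=\mathbb R$ and $\mathcal T=\mathcal X+\bar{\mathcal X}$, where $\mathcal X$ has complex rank 1 and none of its factors is a multiple of a real vector. Assume $\langle\mathcal X,\bar{\mathcal X}\rangle\notin(-\infty,0]$. Then the best real rank-1 approximation is unique, and every alternating method started from SeROAP converges to it.*

*Proof.* Up to a real scalar and the exchange of $\mathcal X$ with $\bar{\mathcal X}$, the hypotheses allow us to write

$$\mathcal X=e^{-i\varphi}\bigotimes_na_n,\qquad\|a_n\|=1,\quad a_n^{\mathsf T}a_n=c_n\in(0,1),\quad0\le\varphi<\pi/2 .$$

The vectors $\operatorname{Re}a_n$ and $\operatorname{Im}a_n$ are orthogonal, with squared norms $(1\pm c_n)/2$. All maximizers and computed vectors lie in the planes they span. For such a vector, write $a_n^{\mathsf T}x_n=\nu_ne^{i\theta_n}$ with $\nu_n$ real. Then

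$$f(x)=2\cos\Big(\varphi-\sum_n\theta_n\Big)\prod_n\nu_n,\qquad\|x_n\|^2=\frac{2\nu_n^2(1-c_n\cos2\theta_n)}{1-c_n^2}.$$

So $h^2$ is a constant multiple of $F$, and Lemma V.2 gives uniqueness.

Contraction with $x_n$ gives a tensor of the same form, with $\varphi$ replaced by $\varphi-\theta_n$. By Lemma V.2, each block update is therefore unique on $\Delta$ and maps $\Delta$ into itself. It is also continuous, being the unique maximizer of a jointly continuous function over a fixed compact set.

The first unfolding of $\mathcal T$ is an order-two tensor of the same form, with constants $c_1$ and $c_2\cdots c_N$. SeROAP thus chooses $\theta_1\in[0,\varphi]$. For the same reason it then chooses $\theta_2\in[0,\varphi-\theta_1]$, and so on. The forward pass ends in $\Delta$, and the backward pass stays there.

Let $\theta$ be a limit point of the iterates. Since $F$ is nondecreasing along them and a sweep is continuous, a sweep from $\theta$ does not increase $F$. By uniqueness, every update of that sweep fixes $\theta$. Hence $\theta$ is a critical point in $\Delta$, so it is the maximizer. As $\Delta$ is compact, the whole sequence converges. ∎

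## VI. Three-Way Tensors

### A. The format 2×2×2

**Corollary VI.1.** *For Lebesgue-almost every $\mathcal T\in\mathbb K^{2\times2\times2}$, both CE and ALS, initialized by SeROAP, converge to the best rank-1 approximation over $\mathbb K$.*

*Proof.* Outside the zero set of the hyperdeterminant, diagonalizing the pencil of slices writes $\mathcal T$ as a sum of two complex rank-1 terms, with independent factors in each mode (see [22]). If $\mathcal T$ is real, the terms are real or conjugate. Propositions V.1 and V.3 leave out only the pairs over $\mathbb K$ with $\|\mathcal X\|=\|\mathcal Y\|$, and the conjugate pairs with $\langle\mathcal X,\bar{\mathcal X}\rangle\in(-\infty,0]$. These are null sets of parameters.

Rank-1 tensors of this format form a manifold of dimension 4 over their field. Hence $(\mathcal X,\mathcal Y)\mapsto\mathcal X+\mathcal Y$ and $\mathcal X\mapsto\mathcal X+\bar{\mathcal X}$ are smooth maps between manifolds of equal dimension. They send null sets to null sets. ∎

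### B. Larger formats

**Proposition VI.2.** *Let $I_1,I_2,I_3\ge2$, not all equal to 2. On a nonempty open subset of $\mathbb K^{I_1\times I_2\times I_3}$, the values of $h$ produced by CE initialized by SeROAP have a limit smaller than $\sigma(\mathcal T)$.*

*Proof.* Write $(x,y,z)$ for the three vectors, with subscripts now denoting coordinates. A CE sweep is a map $x\mapsto\Psi_{\mathcal T}(x)$ on directions. Call the sweep *regular* if both contracted matrices have a simple dominant singular value. Near a regular sweep, $\Psi$ is smooth in $(\mathcal T,x)$.

We use the following trapping principle. Suppose that, for $\mathcal T_0$, regular sweeps lead from $x^0$ toward a regular fixed point $x^\infty$, where the differential of $\Psi$ has norm less than 1. Any small enough closed ball $U$ around $x^\infty$ is mapped into its interior. By continuity, for all $(\mathcal T,x)$ near $(\mathcal T_0,x^0)$, the iterates enter $U$ and remain there. They miss the optimum whenever

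$$\max_{x\in U,\,y,\,z}h<\sigma(\mathcal T),\tag{4}$$

which is an open condition. The tensors below are padded with zeros as needed.

*Case $I_3\ge3$.* Let

$$\mathcal T_0=8\,e_1\otimes e_1\otimes e_1+9\,e_2\otimes e_2\otimes e_2+6\,e_1\otimes e_2\otimes e_3 .$$

The first unfolding has singular values $10$ and $9$, and the first slice has singular values $8$ and $6$. So SeROAP returns $(e_1,e_1,e_1)$ and is continuous at $\mathcal T_0$. The contraction with any $x$ has orthogonal rows. For $x$ near $e_1$, CE therefore sets $y=e_1$ and then $x=e_1$, so $\Psi$ is locally constant. Since $8<9\le\sigma(\mathcal T_0)$, condition (4) holds for small $U$.

*Case $I_2\ge3$.* Exchange the last two modes of $\mathcal T_0$. The same argument applies, with orthogonal columns.

*Case $I_1\ge3$.* Fix $0<\gamma<1$. For $0\le c<1$, let $a=(\sqrt{1-c^2},c)$ and

$$\mathcal B_c=e_1\otimes a\otimes e_1+e_2\otimes e_2\otimes e_2+\gamma\,e_3\otimes e_1\otimes e_2 .$$

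First run CE on $\mathcal B_0$ from $x^0=(1,1,\gamma)$. The contraction with $x$ is $\begin{pmatrix}\bar x_1&\gamma\bar x_3\\0&\bar x_2\end{pmatrix}$. The contraction with $y$ has the orthogonal columns $\bar y_1e_1$ and $\bar y_2e_2+\gamma\bar y_1e_3$. The first update gives $y=(r,1)$, where $r^2=1+\gamma^2r$ and $r>1$. Since $r^2<1+\gamma^2r^2$, the second gives $x=(0,1,\gamma r)$.

Each later sweep multiplies the last coordinate by $\gamma^2$. All these sweeps are regular, and $x\to e_2$. In the coordinates $x=(\xi,1,\zeta)$, the differential at $e_2$ is $(\xi,\zeta)\mapsto(0,\gamma^2\zeta)$. The trapping principle applies, with a ball $U$ that excludes $e_1$.

Now take a unit vector $u=(u_1,u_2,0)$ with $u_1>u_2>0$. Let $\mathcal T$ be obtained from $\mathcal B_c$, $c>0$, by applying $I+\varepsilon uu^{\mathsf T}$ to the first mode, with $\varepsilon>0$. The mode-1 slices of $\mathcal B_c$ are orthogonal, with norms $1,1,\gamma$. So SeROAP selects $u$, and then the dominant singular pair of the matrix $[\,u_1a,\ u_2e_2\,]$. Both singular values are simple.

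As $u\to(1,1,0)/\sqrt2$ and $\varepsilon\to0$, this pair tends to $y=a+e_2$, $z=(1,1)$, and the output of the backward pass tends to

$$x=(1+c,\ 1+c,\ \gamma\sqrt{1-c^2}).$$

Choose $c$ small, and then $u$ close to $(1,1,0)/\sqrt2$. For all small $\varepsilon$, CE is then trapped in $U$, for $\mathcal T$ and for all tensors near it.

It remains to check (4). For $\mathcal B_c$ and unit vectors $y,z$,

$$\max_xh^2=|\langle a,y\rangle|^2|z_1|^2+(|y_2|^2+\gamma^2|y_1|^2)|z_2|^2 .$$

Thus $\sigma(\mathcal B_c)=1$, with exactly two maximizers, $(e_1,a,e_1)$ and $(e_2,e_2,e_2)$. As $\varepsilon\to0$, the maximizers for $\mathcal T$ can accumulate only at these points.

Put $\delta=2\varepsilon+\varepsilon^2$. For $\mathcal T$ and unit $x$, we have $h^2\le1+\delta|\langle x,u\rangle|^2$. The choice $(y,z)=(a,e_1)$ gives $\sigma(\mathcal T)^2\ge1+\delta u_1^2$. Every maximizer therefore satisfies $|\langle x,u\rangle|\ge u_1>u_2$, which rules out accumulation at $x=e_2$. For small $\varepsilon$, all maximizers have $x$ near $e_1$, and (4) holds. ∎

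## VII. Conclusion

The contrast between the two experiments of [1] reflects a theorem: CE initialized by SeROAP is almost surely optimal in format $2\times2\times2$, and in no larger three-way format. Behind it are (i) a zero-free criterion for global optimality, whose angle $\pi/4$ is also the threshold of NP-hardness, and (ii) global convergence for sums of two rank-1 tensors of any order.

We make no claim on the null set excluded in Corollary VI.1, and we give no rate for conjugate terms. For general zero-free tensors with larger dimensions, our guarantee requires a start inside the cones.

## Appendix: A Worked Example

Let $a,b$ be real unit vectors with $\langle a,b\rangle=1/2$, and let $\mathcal T=32\,a^{\otimes3}+25\,b^{\otimes3}$. In (3), $\mu=25/32$ and $c_n=1/2$. The point $t_1=t_2=t_3=1/2$ is fixed, since $\frac{25}{32}\left(\frac45\right)^2=\frac12$. It lies in the unit polydisc, so it is the global optimum, and no other stationary point needs to be examined. The optimal factors are $(2a+b)/\sqrt7$, and $\sigma(\mathcal T)=100/\sqrt7$.
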